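# Leontief Systems and ε-Subdifferentials in Vector Optimization: A Characterization of the Moreau-Rockafellar Formula for Polyhedral Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Moreau-Rockafellar formula for vector-valued mappings holds with one strong ε-subgradient serving a whole cone of weights. The objective space is finite-dimensional, the ordering cone is pointed, solid and polyhedral, and some weight is strictly positive. We prove that Raffin's regularity condition, taken for all the weights at once, is satisfied by every convex mapping with a point of continuity if and only if the weights describe the final demand of a Leontief substitution system. The sum rule holds if and only if, in addition, the cone of weights is simplicial. The sufficiency parts remain true for closed nonpolyhedral cones. The Maharam property, which governs the lattice case, turns out to be insufficient. As a consequence, we obtain an ordered Banach space in which convex mappings on open intervals are always subdifferentiable, while a Lipschitz convex mapping on the plane is not.

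*Keywords:* Vector optimization, strong ε-subdifferential, regularity condition, linear scalarization, Leontief substitution system, Maharam operator

*2020 Mathematics Subject Classification:* 90C29, 49J52, 90C25, 46A40, 52B11

## 1. Introduction

In [9], Gutiérrez, Huerga, Jiménez and Novo obtained exact rules for the Benson proper ε-subdifferential of a sum $f+g$, extending results of El Maghri and Laghdir [5, 6]. These rules depend on a regularity condition that goes back to Raffin [13]. For one weight $\mu$, each ε-subgradient of $\mu\circ g$ must have the form $\mu\circ B$, where $B$ is a strong approximate subgradient of $g$. If one operator $B$ has to serve all positive weights, the rule becomes the sum rule for the strong ε-subdifferential. That rule holds in order complete vector lattices [11], and it fails for every other finite-dimensional space with a closed, pointed and solid cone (see [1], and [4] for the Löwner order).

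Our aim is to settle the cases lying between one weight and all weights. They arise whenever the preferences are only known to belong to a cone $\Lambda$ of weights, or the criteria are only partly aggregated by an operator $M$. For a polyhedral ordering cone, and when $\Lambda$ contains a strictly positive weight, we obtain a complete answer. Regularity holds for all convex mappings with a point of continuity exactly when $M$ is the final demand operator of a Leontief substitution system, that is, of an economy in which each industry makes a single good (Theorem 5.2). The sum rule holds exactly when, moreover, $\Lambda$ is simplicial (Theorem 6.2). Sufficiency does not need polyhedrality. We do not know whether necessity extends to all closed cones, and we do not classify infinite-dimensional objective spaces.

The difficulty lies in the necessity, since the industries are not part of the data. We recover them by testing regularity on quadratic mappings. A Schur complement argument enlarges the objective space until every vertex of a fibre of $M$ splits into pieces with disjoint supports. A conic inscribed in a two-dimensional face then shows that the pieces can be labelled consistently.

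Two cases of the formula $\partial^{\mathrm s}(M\circ f)=M\circ\partial^{\mathrm s}f$ are classical. For scalar $M$ it was studied by Valadier [16], Zowe [19] and Borwein [2]. Between order complete lattices it holds for Maharam operators, by Kusraev's extension of Strassen's disintegration theorem (see [10, Chapter 4] and [15]). We are not aware of an earlier characterization that covers non-lattice orders and nonscalar $M$. Leontief substitution systems come from Samuelson's nonsubstitution theorem [14, 17], and Cottle and Veinott [3] used them to describe polyhedra with a least element. The range condition in Definition 5.4 is related to the dilation test for Arveson extreme points in [7].

The paper is organized as follows. Section 2 contains the notation. In Section 3 we define the subdifferential associated with a cone of weights. In Section 4 we introduce Leontief operators and show that they lift affine minorants. The converse is proved in Section 5. Section 6 gives the Moreau-Rockafellar type theorems, an example, and an application to the existence of strong subgradients.

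## 2. Preliminaries

Let $X$ be a real Hausdorff locally convex space. Let $Y\neq\{0\}$ and $Z$ be finite-dimensional spaces, ordered by closed convex pointed cones $D$ and $K$, with $\operatorname{int}D\ne\emptyset$. We write $D^+$ for the positive functionals and $D^{s+}$ for those that are positive on $D\setminus\{0\}$. A cone is *simplicial* if it is generated by linearly independent vectors.

Throughout, $M:Y\to Z$ is a surjective linear operator which is *strictly positive*:
$$M(D\setminus\{0\})\subset K\setminus\{0\}.$$
Hence $M(\operatorname{int}D)\subset\operatorname{int}K$, and the fibres $\{d\in D:Md=z\}$ are compact. We say that $M$ has the *Maharam property* if $M[0,d]=[0,Md]$ for all $d\in D$, where brackets denote order intervals.

Let $f:X\to\overline Y:=Y\cup\{+\infty_Y\}$. Compositions of $f$ with linear mappings take the infinite value outside $\operatorname{dom}f$. Continuity at $\bar x$ includes the requirement $\bar x\in\operatorname{int}\operatorname{dom}f$. A *minorant* of $f$ is a mapping $A$ with $A(x)\le_D f(x)$ on $\operatorname{dom}f$. A *sublinear* mapping is a finite, positively homogeneous, $D$-convex mapping.

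**Definition 2.1 ([11]).** For $q\in D$ and $x_0\in\operatorname{dom}f$, the strong $q$-subdifferential is
$$\partial^{\mathrm s}_qf(x_0)=\{T\in\mathcal L(X,Y): f(x_0)-q+T(x-x_0)\le_D f(x),\ \forall x\in\operatorname{dom}f\}.$$
We write $\partial^{\mathrm s}f=\partial_0^{\mathrm s}f$. The same notation is used in other ordered spaces, and for real functions we write $\partial_\varepsilon$.

If $\varphi,\psi$ are proper convex functions and $\psi$ is continuous at a point of $\operatorname{dom}\varphi$, then [18, Theorem 2.8.7] gives, for $x_0\in\operatorname{dom}\varphi\cap\operatorname{dom}\psi$,
$$\partial_\varepsilon(\varphi+\psi)(x_0)=\bigcup_{0\le\delta\le\varepsilon}\{\partial_{\varepsilon-\delta}\varphi(x_0)+\partial_\delta\psi(x_0)\}.\tag{1}$$

We also use three standard facts.

* **(F1)** The 2-skeleton of a polytope is connected and simply connected.
* **(F2)** If an affine function is nonnegative on a polytope, the vertices where it is positive induce a connected subgraph. (From each of them an increasing edge path leads to the maximizing face.)
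* **(F3)** A square matrix with nonpositive off-diagonal entries and positive row sums has a nonnegative inverse.

## 3. Λ-subdifferential

Let $\Lambda\subset D^+$ be a closed convex cone with $\Lambda\cap D^{s+}\ne\emptyset$. Put
$$\Lambda^+=\{y\in Y:\langle\mu,y\rangle\ge0,\ \forall\mu\in\Lambda\}.$$

**Definition 3.1.** For $q\in\Lambda^+$ and $x_0\in\operatorname{dom}f$,
$$\partial_q^\Lambda f(x_0)=\bigcap_{\mu\in\Lambda\setminus\{0\}}\{T\in\mathcal L(X,Y):\mu\circ T\in\partial_{\langle\mu,q\rangle}(\mu\circ f)(x_0)\}.$$

**Remark 3.2.** For $\Lambda=D^+$ this is $\partial_q^{\mathrm s}f(x_0)$, by [9, Theorem 4.4]. For $\Lambda=\mathbb R_+\mu$ it is the set $\Gamma_{\{q\},1}f(x_0)(\mu)$ of [9, Section 6]. Unions of sets of this second kind give the Benson proper ε-subdifferential under the assumptions of [9, Corollary 6.5].

Let $M_\Lambda$ be the quotient map onto $Z=Y/\Lambda^\perp$, and order $Z$ by $K=M_\Lambda(\Lambda^+)$. This cone is closed and pointed, and $M_\Lambda$ is strictly positive. By the bipolar theorem, $\Lambda=\{\nu\circ M_\Lambda:\nu\in K^+\}$ and
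$$T\in\partial_q^\Lambda f(x_0)\iff M_\Lambda\circ T\in\partial^{\mathrm s}_{M_\Lambda q}(M_\Lambda\circ f)(x_0).\tag{2}$$
Conversely, every operator $M$ as in Section 2 is, up to isomorphism, the operator $M_\Lambda$ for $\Lambda=\{\nu\circ M:\nu\in K^+\}$.

## 4. Leontief operators

**Definition 4.1.** We say that $M$ is a *Leontief operator* if there are finite-dimensional spaces $Y_1,\dots,Y_r$ ($r\geq0$) with nontrivial closed convex pointed cones $D_j$, linear mappings $L_j:Y\to Y_j$, and functionals
$$e_j\in K^+,\qquad a_j\in Y_j^*,\qquad b_{jk}\in D_k^+\quad(j\ne k)$$
with the following properties.

(a) $a_k-\sum_{j\ne k}b_{jk}\in D_k^{s+}$ for every $k$.

(b) The mapping $y\mapsto(My,L_1y,\dots,L_ry)$ is a bijection from $Y$ onto the space of solutions $(z,y_1,\dots,y_r)$ of
$$\langle a_j,y_j\rangle=\langle e_j,z\rangle+\sum_{k\ne j}\langle b_{jk},y_k\rangle,\qquad j=1,\dots,r.\tag{3}$$

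(c) This bijection maps $D$ onto the set of solutions lying in $K\times D_1\times\dots\times D_r$.

Here $D_j$ is the technology of the industry that makes good $j$. Equation (3) says that its output covers the final demand and the inputs of the other industries. Condition (a) says that every activity adds value. In particular, $a_j\in D_j^{s+}$.

**Example 4.2.** (a) Every $\mu\in D^{s+}$ is a Leontief operator into $\mathbb R$, with one industry. The identity of $Y$ is one with $r=0$.

(b) Consider a discounted Markov decision process with finitely many states and actions. Let $D$ be its cone of occupation measures, and let $M$ assign to each of them its initial measure. The flow equations have the form (3), with one industry for each state.

(c) A small instance with mutual dependence is $Y=\mathbb R^4$, $K=\mathbb R^2_+$,
$$My=(2y_1+2y_2-y_3,\ 2y_3+2y_4-y_1),\qquad D=\{y\in\mathbb R^4_+:My\in K\}.$$
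This cone has six extreme rays, so $Y$ is not a lattice.

The next lemma is the form for affine minorants of the scalar results in [2, 16, 19]. We prove it for completeness.

**Lemma 4.3.** *Let $X$ and $E$ be finite-dimensional, let $C\subset E$ be a nontrivial closed convex pointed cone, and let $a\in C^{s+}$. Suppose that $f:X\to\overline E$ is $C$-convex and $U:=\operatorname{int}\operatorname{dom}f\neq\emptyset$. Then every affine minorant of $a\circ f$ equals $a\circ A$ for some affine minorant $A$ of $f$.*

**Proof.** Let $\mathcal B$ be the convex set of all functions $a\circ A$, where $A$ is an affine minorant of $f$.

The set $\mathcal B$ is closed. Indeed, if $(a\circ A_m)$ converges, then $f(x)-A_m(x)\in C$ is bounded for each $x\in U$. So $(A_m)$ has a convergent subsequence.

Fix $d\in C$ with $\langle a,d\rangle=1$. If $\ell$ is affine and $\ell\le0$ on $\operatorname{dom}f$, then $A+\ell d$ is a minorant whenever $A$ is. Hence $\mathcal B+\ell\subset\mathcal B$.

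Since $C^+$ spans $E^*$, the mapping $f$ is differentiable almost everywhere in $U$, and its tangent mappings are minorants. Thus the convex function $\beta=\sup\mathcal B$ agrees with $a\circ f$ on a dense subset of $U$, and therefore on $U$. By the preceding paragraph, $\beta=+\infty$ outside $\operatorname{cl}U$. It follows that every affine minorant of $a\circ f$ is a minorant of $\beta$; at boundary points of $U$ this comes from the convexity of $\beta$ along segments.

Finally, $\{(x^*,t):x^*-t\in\mathcal B\}$ is the epigraph of a proper closed convex function whose conjugate is $\beta$. By the Fenchel-Moreau theorem, $\mathcal B$ contains all affine minorants of $\beta$. □

**Theorem 4.4.** *Let $M$ be a Leontief operator, and let $f:X\to\overline Y$ be $D$-convex and continuous at some point $\bar x$. Then every affine minorant $A_0$ of $M\circ f$ equals $M\circ A$ for some continuous affine minorant $A$ of $f$.*

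**Proof.** Suppose first that $X$ is finite-dimensional. The mappings $f_j=L_j\circ f$ are $D_j$-convex. By Lemma 4.3 they have affine minorants $A_j^0$. Given affine minorants $A^m_j$ of $f_j$, equation (3) shows that
$$e_j\circ A_0+\sum_{k\ne j}b_{jk}\circ A_k^m\le a_j\circ f_j .$$
Hence Lemma 4.3 provides affine minorants $A_j^{m+1}$ of $f_j$ such that
$$a_j\circ A_j^{m+1}=e_j\circ A_0+\sum_{k\ne j}b_{jk}\circ A_k^m.\tag{4}$$

By Definition 4.1(a), there is $\theta\in(0,1)$ with $\sum_{j\neq k}b_{jk}\le\theta a_k$ on $D_k$ for all $k$. For $x\in\operatorname{dom}f$, the nonnegative numbers $\gamma_m=\sum_j\langle a_j,f_j(x)-A_j^m(x)\rangle$ therefore satisfy
$$\gamma_{m+1}\le\sum_j\langle e_j,Mf(x)-A_0(x)\rangle+\theta\gamma_m .$$
So the sequences $(A_j^m)_m$ are bounded. Let $(A_1,\dots,A_r)$ be a cluster point of their Cesàro means. Each $A_j$ is a minorant of $f_j$, and by (4) the values of $(A_0,A_1,\dots,A_r)$ solve (3). By Definition 4.1(b) and (c), this tuple defines the required $A$.

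For general $X$, apply the first part on each finite-dimensional subspace containing $\bar x$. At a point $x\in\operatorname{dom}f$, the resulting mappings take values in the compact set
$$f(x)-\{d\in D:Md=Mf(x)-A_0(x)\}.$$
Every point of $X$ is an affine combination of two points of $\operatorname{dom}f$. Hence these mappings converge pointwise along an ultrafilter that refines the direction of the subspaces. The limit is an affine minorant $A$ with $M\circ A=A_0$. For $\mu\in D^+$, the function $\mu\circ A$ is bounded above near $\bar x$. Since $D^+$ spans $Y^*$, the mapping $A$ is continuous. □

## 5. Regularity condition

**Definition 5.1.** We say that $f$ is *$M$-regularly subdifferentiable* at $x_0\in\operatorname{dom}f$ if
$$\partial_z^{\mathrm s}(M\circ f)(x_0)=\bigcup_{q\in D,\ Mq=z}M\circ\partial_q^{\mathrm s}f(x_0),\qquad\forall z\in K.\tag{5}$$

The inclusion $\supset$ always holds. For $M=\mu\in D^{s+}$, formula (5) is the condition of El Maghri recalled in [9, Definition 5.7], for that weight. For $z=0$ it is Raffin's formula.

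**Theorem 5.2.** *Suppose that $D$ is polyhedral. The following statements are equivalent.*

*(a) $\partial^{\mathrm s}(M\circ P)(0)=M\circ\partial^{\mathrm s}P(0)$ for every $n$ and every sublinear $P:\mathbb R^n\to Y$.*

*(b) For every $X$, each $D$-convex mapping $f:X\to\overline Y$ with a point of continuity is $M$-regularly subdifferentiable at all points of its domain.*

*(c) $M$ is a Leontief operator.*

*The implications (c)⇒(b)⇒(a) hold without polyhedrality.*

To prove (c)⇒(b), take $T_0$ in the left-hand side of (5). By Theorem 4.4, the minorant $x\mapsto Mf(x_0)-z+T_0(x-x_0)$ lifts to a continuous affine minorant $A$ of $f$. Take $q=f(x_0)-A(x_0)$ and the linear part of $A$. The implication (b)⇒(a) is the case $z=0$.

The rest of this section proves (a)⇒(c). We assume from now on that (a) holds and that $D$ is polyhedral.

**Lemma 5.3.** *(a) $M$ has the Maharam property and $M(D)=K$.*

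*(b) If $f:\mathbb R^n\to Y$ is $D$-convex and of class $C^2$, then every affine minorant $A_0$ of $M\circ f$ equals $M\circ A$ for an affine minorant $A$ of $f$.*

**Proof.** (a) For $P(t)=\max\{t,0\}d$ we have $\partial^{\mathrm s}P(0)=[0,d]$, which gives the Maharam property. If $d\in\operatorname{int}D$, the interval $[0,Md]$ contains a positive multiple of each element of $K$. So $M(D)=K$.

(b) Fix $d\in\operatorname{int}D$ and $c\ge2$. For $\xi=(t,x)\in\mathbb R^{1+n}$ put
$$\omega(\xi)=\max\{0,|\xi|-ct\},\qquad U=\{\xi:|\xi|<2ct\}.$$
Multiplying $tf(x/t)$ by a homogeneous cutoff, we obtain a positively homogeneous mapping $P_0$ that is $C^2$ away from $0$ and equals $tf(x/t)$ on $U$. Let $P=P_0+R\,\omega\,d$.

Take $\mu$ in the compact set $\{\mu\in D^+:\langle\mu,d\rangle=1\}$. The function $\mu\circ P$ is convex on $U$. At a unit vector $\xi$ with $\omega(\xi)>0$, its Hessian is that of $\mu\circ P_0$, which is bounded and annihilates $\xi$, plus $R$ times the orthogonal projection onto $\xi^\perp$. So, for large $R$, all these functions are locally convex away from $0$. By continuity they are convex, and $P$ is sublinear.

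Let $T_0$ be linear with $T_0(1,x)=A_0(x)$. Then $T_0\le_K M\circ P$ on $U$. Outside $U$ we have $\omega(\xi)\ge|\xi|/2$, and $Md\in\operatorname{int}K$, so the same inequality holds there for large $R$. By Theorem 5.2(a), there is a linear minorant $T$ of $P$ with $M\circ T=T_0$.

The mapping $A_c=T(1,\cdot)$ satisfies $M\circ A_c=A_0$, and $A_c(x)\le_D f(x)$ when $|x|^2\le c^2-1$. The fibres of $M$ in $D$ are compact, so the family $(A_c)$ is bounded. Any cluster point as $c\to\infty$ has the required properties. □

Using the facets of $D$ as coordinates, we may suppose that
$$Y\subset\mathbb R^N,\qquad D=Y\cap\mathbb R^N_+.$$
The points of $\operatorname{int}D$ have positive coordinates. Let $W=\ker M$, so that $W\cap\mathbb R^N_+=\{0\}$. For $h\in\operatorname{int}\mathbb R^N_+$, the set
$$B(h)=(h+W)\cap\mathbb R^N_+$$
is a polytope with affine hull $h+W$. If $F$ is a face of $B(h)$ and $S$ is the union of the supports of its points, then the direction space of $F$ is $\{w\in W:\operatorname{supp}w\subset S\}$.

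Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices. For a subspace $V\subset\mathbb R^N$, we view $V\otimes\mathbb S^n$ as a space of $N$-tuples $Q=(Q_1,\dots,Q_N)$ of matrices, with $v\otimes R=(v_1R,\dots,v_NR)$. We treat $V\otimes\mathbb R^n$ in the same way. We put $\|Q\|=\max_i\|Q_i\|$, using operator norms. A functional $\phi$ on $V$ acts by $\phi(v\otimes R)=\phi(v)R$, and the norm of this action is bounded independently of $n$.

**Definition 5.4.** Let $W\subset V\subset\mathbb R^N$ be a subspace and let $h\in V\cap\operatorname{int}\mathbb R^N_+$. The pair $(V,h)$ is *admissible* if there is $\delta>0$ with the following property. For every $n$ and every $Q\in V\otimes\mathbb S^n$ such that
$$Q_i\succeq0\ \ \forall i,\qquad\operatorname{dist}(Q,\ h\otimes I+W\otimes\mathbb S^n)<\delta,\tag{6}$$
each $\gamma\in V\otimes\mathbb R^n$ is congruent modulo $W\otimes\mathbb R^n$ to some $\gamma'$ with $\gamma_i'\in\operatorname{ran}Q_i$ for all $i$.

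**Lemma 5.5.** *The pair $(Y,h)$ is admissible for every $h\in\operatorname{int}D$.*

**Proof.** Take $\delta=\min_ih_i$, and let $Q\in Y\otimes\mathbb S^n$ satisfy (6). Then $Q$ is congruent modulo $W\otimes\mathbb S^n$ to a tuple $\tilde Q$ of positive definite matrices. The mapping $f(x)=(x^\top Q_ix)_i$ is $D$-convex, and $M\circ f=M\circ\tilde f$, where $\tilde f$ is defined by $\tilde Q$.

Given $\gamma\in Y\otimes\mathbb R^n$, the mapping $x\mapsto(\gamma_i^\top x)_i-ch$ is a minorant of $\tilde f$ for large $c$. Its image under $M$ is a minorant of $M\circ f$. By Lemma 5.3(b), there is $\gamma'\in\gamma+W\otimes\mathbb R^n$ such that $x^\top Q_ix-\gamma_i'^\top x$ is bounded below for each $i$. Thus $\gamma'_i$ is orthogonal to $\ker Q_i$. □

Let $(V,h)$ be admissible and let $y$ be a vertex of $B(h)$. Put
$$V_y=\{v\in V:\operatorname{supp}v\subset\operatorname{supp}y\}.$$
Since $y$ is a vertex, $W\cap V_y=\{0\}$. Definition 5.4 with $n=1$ and $Q=y$ then gives
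$$V=W\oplus V_y.\tag{7}$$
For $v\in V_y$, let $v^2/y$ have coordinates $v_i^2/y_i$ on $\operatorname{supp}y$ and zero elsewhere.

**Lemma 5.6.** *If $v\in V_y$ and $\chi=v^2/y\notin V$, then $(V+\mathbb R\chi,\ h-\varepsilon\chi)$ is admissible for all sufficiently small $\varepsilon>0$.*

**Proof.** Let $\delta$ correspond to $(V,h)$. Take $\varepsilon$ so small that $h-\varepsilon\chi$ has positive coordinates and $\sqrt{2\varepsilon}\,\|v\|_\infty<\delta/2$.

Each $Q'\in(V+\mathbb R\chi)\otimes\mathbb S^n$ can be written uniquely as $Q'=Q-\chi\otimes R$, with $Q\in V\otimes\mathbb S^n$. Suppose that $Q'$ satisfies (6) for the new pair, with a constant $\delta'$. Apply a functional that vanishes on $V$ and equals $1$ at $\chi$. This gives a constant $c$, independent of $n$, such that
$$\|R-\varepsilon I\|\le c\delta',\qquad\operatorname{dist}(Q,\ h\otimes I+W\otimes\mathbb S^n)\le c\delta'.$$
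Choose $\delta'$ with $c\delta'<\min\{\varepsilon,\delta/2\}$. Then $0\prec R\preceq2\varepsilon I$. Define $\hat Q\in V\otimes\mathbb S^{2n}$ by
$$\hat Q_i=\begin{pmatrix}Q_i&v_iR^{1/2}\\ v_iR^{1/2}&y_iI\end{pmatrix}.$$
If $y_i>0$, the Schur complement of $y_iI$ is $Q_i'\succeq0$. If $y_i=0$, then $v_i=0$ and $Q_i=Q'_i$. So every $\hat Q_i$ is positive semidefinite. Since $y-h\in W$, the choice of $\varepsilon$ and $\delta'$ shows that $\hat Q$ satisfies (6) for $(V,h)$.

Consider an arbitrary element $\gamma-\chi\otimes p$ of $(V+\mathbb R\chi)\otimes\mathbb R^n$, where $\gamma\in V\otimes\mathbb R^n$. By admissibility, $(\gamma,\ v\otimes R^{-1/2}p)$ is congruent modulo $W\otimes\mathbb R^{2n}$ to a pair $(\gamma',\gamma'')$ of the form
$$\gamma_i'=Q_i\alpha_i+v_iR^{1/2}\beta_i,\qquad\gamma_i''=v_iR^{1/2}\alpha_i+y_i\beta_i .$$
In particular, $\gamma''_i=0$ when $y_i=0$. By (7), it follows that $\gamma''=v\otimes R^{-1/2}p$.

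For $y_i>0$, multiply the second equation by $(v_i/y_i)R^{1/2}$ and subtract it from the first. We obtain
$$\gamma_i'-\chi_ip=(Q_i-\chi_iR)\alpha_i=Q_i'\alpha_i .$$
This equality also holds when $y_i=0$. Hence $\gamma'-\chi\otimes p$ is the required representative. □

Call an admissible pair $(V,h)$ *saturated* if $v^2/y\in V$ for all vertices $y$ of $B(h)$ and all $v\in V_y$. Each application of Lemma 5.6 increases $\dim V$. So, for any $h^0\in\operatorname{int}D$, there are saturated pairs $(V,h)$ with $Y\subset V$ and with $h$ arbitrarily close to $h^0$.

Fix a saturated pair and put $r=\dim V-\dim W$. For a vertex $y$, the space $\{v/y:v\in V_y\}\subset\mathbb R^{\operatorname{supp}y}$ contains the constants and is closed under squaring. It is therefore an algebra, spanned by the indicator functions of a partition. By (7),
$$y=y^1+\dots+y^r,$$
where the $y^j$ are nonnegative, have disjoint supports and form a basis of $V_y$. They generate the extreme rays of $V_y\cap\mathbb R_+^N$. We call these the *rays of $y$*, and we denote a ray by any of its generators.

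**Lemma 5.7.** *(a) Adjacent vertices $y,y'$ have exactly $r-1$ rays in common. Thus, when traversed from $y$, the edge $[y,y']$ removes one ray and adds another. The added ray determines the edge.*

*(b) Let $y',y''$ be the neighbours of $y$ in a two-dimensional face $F$. If $[y,y']$ and $[y,y'']$ remove different rays of $y$, then $F$ is a quadrilateral.*

**Proof.** (a) Put $w=y'-y$ and $S=\operatorname{supp}y\cup\operatorname{supp}y'$. By (7), the elements of $V$ supported in $S$ form the space $V_y\oplus\mathbb Rw$. Define
$$u=w+\sum_jt_jy^j,\qquad t_j=\max_{i\in\operatorname{supp}y^j}(-w_i/y_i).$$
Then $u\geq0$. It is positive on the nonempty set $S\setminus\operatorname{supp}y$, and it vanishes somewhere on each $\operatorname{supp}y^j$. Hence the nonnegative elements of $V_y\oplus\mathbb Rw$ form the simplicial cone generated by $u,y^1,\dots,y^r$.

The cone $V_{y'}\cap\mathbb R^N_+$ is an $r$-dimensional face of this cone, different from $V_y\cap\mathbb R^N_+$. It is therefore generated by $u$ and $r-1$ of the $y^j$. Finally, $S=\operatorname{supp}y\cup\operatorname{supp}u$, so $u$ determines the edge.

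(b) Suppose that the two edges remove $y^1$ and $y^2$, respectively. They add different rays, so $y'$ and $y''$ have only $r-2$ rays in common. By (a), $F$ is not a triangle. Assume that it has at least five sides.

Let $E=\operatorname{span}F$, which has dimension three. For each side of $F$, choose a coordinate functional that vanishes on that side but not on $F$. The restrictions of these *side functionals* to $E$ generate the extreme rays of the dual of $\operatorname{cone}F$. Let $\phi_1,\dots,\phi_4$ belong to four consecutive sides, with
$$\phi_1(y')=\phi_2(y')=0,\qquad\phi_2(y)=\phi_3(y)=0,\qquad\phi_3(y'')=\phi_4(y'')=0.$$
The cone $\{x\in E:\phi_l(x)\geq0,\ l=1,\dots,4\}$ has four extreme rays. They are generated by positive multiples $p_1,p_2,p_3$ of $y',y'',y$, and by a vector $p_4$ with $\phi_1(p_4)=\phi_4(p_4)=0$. We scale them so that $p_1+p_2=p_3+p_4=:m$.

Every other side functional is positive at $p_1,p_2,p_3$. It is negative at $p_4$, because it is not a nonnegative combination of $\phi_1,\dots,\phi_4$.

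For $\theta\in(0,\pi/2)$, define $Q\in E\otimes\mathbb S^2$ by
$$Q=\begin{pmatrix}m+\cos\theta\,(p_1-p_2)&\sin\theta\,(p_3-p_4)\\ \sin\theta\,(p_3-p_4)&m-\cos\theta\,(p_1-p_2)\end{pmatrix}.$$
The mapping $\phi\mapsto\phi(Q)$ is an isomorphism of $E^*$ onto $\mathbb S^2$. For each side functional $\phi$, the trace of $\phi(Q)$ is positive and
$$\det\phi(Q)=4\cos^2\theta\ \phi(p_1)\phi(p_2)+4\sin^2\theta\ \phi(p_3)\phi(p_4).$$
This determinant is zero for $\phi_1,\dots,\phi_4$. For any other side functional, it is positive near $\theta=0$ and negative near $\theta=\pi/2$.

Fix the first $\theta$ at which the determinant vanishes for a fifth side functional $\phi_5$. Then $\phi(Q)\succeq0$ on the whole dual of $\operatorname{cone}F$. In particular, $Q_i\succeq0$ for all $i$.

The functional $\tau\in E^*$ that equals $1$ on $F$ is interior to this dual cone, so $\tau(Q)\succ0$. After a congruence of matrices we may assume that $\tau(Q)=I$. Then $Q\in h\otimes I+W\otimes\mathbb S^2$, so (6)holds.

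For $x\in\mathbb R^2$, let $\phi_x\in E^*$ be determined by $\phi_x(Q)=xx^\top$. It depends quadratically on $x$. We have $\phi_l|_E=\phi_{x_l}$ for pairwise independent vectors $x_1,\dots,x_5$.

By admissibility, applied to $y^1\otimes x_5$, there is $\omega\in W\otimes\mathbb R^2$ such that
$$y_i^1x_5+\omega_i\in\operatorname{ran}Q_i,\qquad\forall i.$$
If the $i$-th coordinate vanishes on $F$, this gives $\omega_i=0$. Hence $\omega\in E\otimes\mathbb R^2$, and the binary cubic form $\kappa(x)=\det(\phi_x(\omega),x)$ satisfies
$$\kappa(x_l)=-\phi_l(y^1)\det(x_5,x_l),\qquad l=1,\dots,5.$$
Since $y^1$ is a ray of both $y$ and $y''$, we have $\phi_l(y^1)=0$ for $l=2,3,4$. So $\kappa$ vanishes at $x_2,\dots,x_5$, and therefore identically. It follows that $\phi_1(y^1)=0$.

The rays $y^2,\dots,y^r$ are rays of $y'$, so $\phi_1$ vanishes on them as well. Thus $\phi_1(y)=0$, which is a contradiction. □

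**Lemma 5.8.** *There is a partition $I_1,\dots,I_r$ of $\{1,\dots,N\}$ such that, after renumbering the rays, $\operatorname{supp}y^j\subset I_j$ for all vertices $y$ and all $j$. Moreover,*
$$V=V_1\oplus\dots\oplus V_r,\qquad V_j=\{v\in V:\operatorname{supp}v\subset I_j\}.$$

**Proof.** Each oriented edge defines a bijection between the rays of its endpoints. It fixes the common rays and sends the removed ray to the added one. We claim that the composition of these bijections around a two-dimensional face $F$ is the identity.

Suppose that at every vertex of $F$ the two sides remove the same ray. Then $r-1$ rays are common to all vertices of $F$. The composition fixes them, and so it fixes the remaining one too.

Otherwise, by Lemma 5.7(b), $F$ is a quadrilateral with consecutive vertices $y,y',y^*,y''$. For a set $\mathcal R$ of $r-2$ rays, the rays of $y$, $y'$ and $y''$ are, respectively,
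$$\{y^1,y^2\}\cup\mathcal R,\qquad\{u',y^2\}\cup\mathcal R,\qquad\{y^1,u''\}\cup\mathcal R,\qquad\text{with }u'\ne u''.$$
The vertex $y^*$ shares $r-1$ rays with each of $y'$ and $y''$. So its rays consist of $\mathcal R$, one of $u',y^2$, and one of $y^1,u''$. Since $y^*$ lies on neither $[y,y']$ nor $[y,y'']$, they are $\{u',u''\}\cup\mathcal R$. The claim follows.

By (F1), the rays of all vertices can be numbered so that every edge bijection preserves the numbers. Fix a coordinate $i$. It is positive at some vertex, because $h_i>0$. If it is positive at two adjacent vertices, the rays whose supports contain $i$ have the same number, since the rays of each vertex have disjoint supports. By (F2), this number is the same at all vertices where the coordinate is positive. This defines the partition.

The differences of vertices span $W$. By (7), the rays of all vertices span $V$, and each of them lies in some $V_j$. □

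**Proof of Theorem 5.2, (a)⇒(c).** Fix $h^0\in\operatorname{int}D$. Call $J\subset\{1,\dots,N\}$ a *basis* if
$$\mathbb R^N=W\oplus\{v:v_i=0,\ \forall i\in J\},$$
and let $\sigma_J$ be the projection onto the second summand. There are finitely many bases. So we can choose a saturated pair $(V,h)$ with $Y\subset V$ and with $h$ so close to $h^0$ that, for every basis,
$$\sigma_J(h)\ge0\ \Longrightarrow\ \sigma_J(h^0)\ge0.\tag{8}$$

Let $y$ be a vertex of $B(h)$, and choose a basis $J$ disjoint from $\operatorname{supp}y$. Then $\sigma_J(h)=y$, and by (7) we have $\sigma_J(V)=V_y$. We claim that
$$\sigma_J(D)\subset\mathbb R^N_+.\tag{9}$$
By (8), $\sigma_J(h^0)\in D$. Given $d\in D$, take $t>0$ with $td\le_Dh^0$. The Maharam property yields $d'\in[0,\sigma_J(h^0)]$ with $Md'=tMd$. The coordinates of $d'$ in $J$ vanish, so $t\sigma_J(d)=d'\ge0$. This proves (9).

Let $V_j$ and $I_j$ be as in Lemma 5.8. Put $D_j=V_j\cap\mathbb R^N_+$ and $\lambda_j(v)=\sum_{i\in I_j}v_i$. Fix $j$, and let $y$ be a vertex at which $\lambda_j$ attains its minimum over $B(h)$. By linear programming duality, there are $\alpha_i\ge0$ such that
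$$\ell_j(v)=\lambda_j(v)-\sum_{i\notin\operatorname{supp}y}\alpha_iv_i$$
vanishes on $W$. This functional has three properties:

* $\ell_j\le0$ on $D_k$ for $k\ne j$;
* $\ell_j(h)=\lambda_j(y)>0$, because $y^j\ne0$;
* $\ell_j(d)=\lambda_j(\sigma_Jd)\ge0$ for $d\in D$, by (9).

Now take any vertex $y$. The matrix $G=(\ell_j(y^k))_{j,k}$ has nonpositive off-diagonal entries, and its row sums are $\ell_j(y)=\ell_j(h)>0$. By (F3), $G^{-1}\ge0$. In particular, the $\ell_j$ are independent on $V$, and so
$$W=\{v\in V:\ell_j(v)=0,\ j=1,\dots,r\}.\tag{10}$$

Since $W\cap\mathbb R^N_+=\{0\}$, some functional with positive coefficients vanishes on $W$. By (10), its restriction to $V$ is $\sum_j\pi_j\ell_j$ for some $\pi\in\mathbb R^r$. The row vector $\pi^\top G$ has positive entries, and hence so does $\pi^\top=(\pi^\top G)G^{-1}$. Replacing $\ell_j$ by $\pi_j\ell_j$, we may suppose that $\sum_j\ell_j$ is positive on $(V\cap\mathbb R^N_+)\setminus\{0\}$.

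Set
$$Y_j=V_j,\qquad a_j=\ell_j|_{V_j},\qquad b_{jk}=-\ell_j|_{V_k},$$
and let $L_j$ be the restriction to $Y$ of the projection onto $V_j$. Define $e_j$ by $e_j\circ M=\ell_j|_Y$. Then $b_{jk}\in D_k^+$, and $e_j\in K^+$ because $K=M(D)$. The normalization of the $\ell_j$ gives Definition 4.1(a).

With $v=y_1+\dots+y_r$, system (3) reads $\ell_j(v)=\langle e_j,z\rangle$ for all $j$. It holds if $v\in Y$ and $z=Mv$. Conversely, let $(z,v)$ be a solution and choose $y\in Y$ with $My=z$. By (10), $v-y\in W$, so $v\in Y$ and $Mv=z$. This proves Definition 4.1(b). Part (c) of that definition follows from $D=Y\cap\mathbb R^N_+$ and $M(D)=K$. □

## 6. Moreau-Rockafellar type theorems for Λ-subdifferentials

Let $\Lambda$ be as in Section 3.

**Theorem 6.1.** *Suppose that $\Lambda$ is simplicial and that $M_\Lambda$ is a Leontief operator. Let $f,g:X\to\overline Y$ be $D$-convex, with $g$ continuous at some point of $\operatorname{dom}f$. Then, for all $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$ and all $q\in\Lambda^+$,*
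$$\partial_q^\Lambda(f+g)(x_0)=\bigcup_{\substack{q'\in D\\ q-q'\in\Lambda^+}}\{\partial^\Lambda_{q-q'}f(x_0)+\partial^{\mathrm s}_{q'}g(x_0)\}.\tag{11}$$

**Proof.** The inclusion $\supset$ follows by adding the defining inequalities.

Let $\mu_1,\dots,\mu_m$ be independent generators of $\Lambda$. We may take $M_\Lambda=(\mu_1,\dots,\mu_m)$ and $K=\mathbb R^m_+$. Let $T$ belong to the left-hand side of (11). By (1), for each $l$ there are $z_l\in[0,\langle\mu_l,q\rangle]$ and $x_l^*\in\partial_{z_l}(\mu_l\circ g)(x_0)$ such that
$$\mu_l\circ T-x_l^*\in\partial_{\langle\mu_l,q\rangle-z_l}(\mu_l\circ f)(x_0).$$
Thus $(x_1^*,\dots,x_m^*)\in\partial_z^{\mathrm s}(M_\Lambda\circ g)(x_0)$. By the implication (c)⇒(b) of Theorem 5.2, there are $q'\in D$ and $B\in\partial_{q'}^{\mathrm s}g(x_0)$ with $M_\Lambda q'=z$ and $\mu_l\circ B=x_l^*$ for all $l$. Then $q-q'\in\Lambda^+$, and $T-B\in\partial^\Lambda_{q-q'}f(x_0)$ by (2). □

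**Theorem 6.2.** *Suppose that $D$ is polyhedral. The following statements are equivalent.*

*(a) $\partial_0^\Lambda(f+g)(0)=\partial_0^\Lambda f(0)+\partial^{\mathrm s}g(0)$ for every $n$ and all sublinear $f,g:\mathbb R^n\to Y$.*

*(b) Formula (11) holds for all $X$, $f$, $g$, $x_0$ and $q$ as in Theorem 6.1.*

*(c) $\Lambda$ is simplicial and $M_\Lambda$ is a Leontief operator.*

**Proof.** Theorem 6.1 gives (c)⇒(b). If $q=0$, the only possible $q'$ in (11) is $0$, because $\Lambda$ meets $D^{s+}$. So (b)⇒(a).

Assume (a) and write $M=M_\Lambda$. For $f=0$, the set $\partial_0^\Lambda f(0)$ consists of the operators with values in $\ker M$. By (2) and the surjectivity of $M$, we obtain statement (a) of Theorem 5.2. Hence $M$ is a Leontief operator, and $K=M(D)$ is polyhedral.

Next take $f(t)=\max\{t,0\}d_1$ and $g(t)=\max\{t,0\}d_2$, with $d_1,d_2\in D$. Applying $M$ to the formula in (a), and using the Maharam property, we get
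$$[0,Md_1+Md_2]=[0,Md_1]+[0,Md_2].$$
So $K$ has the Riesz decomposition property.

A linear dependence among generators of the distinct extreme rays of $K$ would make one of them a lower bound of a nonnegative combination of the others. By the decomposition property, it would then be such a combination itself, which is impossible. Hence $K$ is simplicial, and so is $\Lambda\cong K^+$. □

**Remark 6.3.** (a) For $\Lambda=D^+$, Theorem 6.2 reduces to the classical requirement that $D$ be simplicial. For $\Lambda=\mathbb R_+\mu$, condition (c) always holds, by Example 4.2(a), and (11) is the one-weight rule underlying [9, Theorem 6.10]. Example 4.2(b) and (c) give sum rules with several weights for cones that need not be simplicial.

(b) Theorem 6.1 also covers errors given by sets, as in [9]. Suppose that $\tau_C(\mu_l):=\inf_{c\in C}\langle\mu_l,c\rangle\ge0$ for the generators of $\Lambda$. Replace $\langle\mu,q\rangle$ by $\varepsilon\tau_C(\mu)$ in Definition 3.1. Since $\tau_C$ is superlinear, the resulting set is $\partial_q^\Lambda f(x_0)$ for any $q$ with $\langle\mu_l,q\rangle=\varepsilon\tau_C(\mu_l)$ for all $l$.

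The next example shows that the Maharam property does not imply regularity, even for two weights and two variables.

**Example 6.4.** Let
$$Y=\{(u,v)\in\mathbb R^3\times\mathbb R^3:u_1-v_1=u_2-v_2=u_3-v_3\},\qquad D=Y\cap\mathbb R^6_+,$$
and let $M(u,v)=(u_1,\ v_2+v_3)$ and $K=\mathbb R^2_+$. The cone $D$ is generated by five vectors: $(\mathbf 1,0)$, $(0,\mathbf 1)$, and the three pairs $(\bar e_i,\bar e_i)$ of canonical vectors. The operator $M$ sends each of them to a nonzero point of a coordinate axis. So $M$ is strictly positive and has the Maharam property.

In the plane, let $J=[-1,1]\times\{0\}$, $p_1=(0,-1)$, $p_2=(2,1)$ and $p_3=(-2,1)$. Define
$$U_1=\operatorname{co}(J\cup\{p_1\}),\quad V_1=J,\qquad U_i=\operatorname{co}(J\cup\{p_1,p_i\}),\quad V_i=\operatorname{co}(J\cup\{p_i\})\quad(i=2,3).$$
For $i=2,3$, the midpoint of $p_1$ and $p_i$ is an endpoint of $J$. Hence the support functions satisfy
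$$\sigma_{U_i}=\max\{\sigma_{U_1},\sigma_{V_i}\},\qquad\sigma_{V_1}=\min\{\sigma_{U_1},\sigma_{V_i}\},$$
and $U_i$ meets the horizontal axis exactly in $J$. It follows that
$$P=(\sigma_{U_1},\sigma_{U_2},\sigma_{U_3},\sigma_{V_1},\sigma_{V_2},\sigma_{V_3})$$
is a sublinear mapping from $\mathbb R^2$ into $Y$.

The operator $T_0=(p_1,\ p_2+p_3)$ belongs to $\partial^{\mathrm s}(M\circ P)(0)$. Suppose that $T_0=M\circ T$ with $T\in\partial^{\mathrm s}P(0)$. The components of $T$ are points $u_i\in U_i$ and $v_i\in V_i$ such that $u_i-v_i$ does not depend on $i$, $u_1=p_1$ and $v_2+v_3=p_2+p_3$.

Comparing second coordinates in the last equality gives $v_2=p_2$ and $v_3=p_3$. Writing $v_1=(t,0)$, we obtain $u_2=(2-t,0)$ and $u_3=(-2-t,0)$. These two points cannot both belong to $J$. So $T_0\notin M\circ\partial^{\mathrm s}P(0)$.

In chain complete spaces, strong subgradients can be constructed one direction at a time (see [2, 8, 12]). Our last result shows that their existence along lines is not enough in general.

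**Corollary 6.5.** *There is a closed subspace $\mathcal Y$ of $\ell^\infty$, with the induced order, that has the following properties.*

*(a) Every convex mapping from an open interval into $\mathcal Y$ has a strong subgradient at each point.*

*(b) Some Lipschitz convex mapping $F:\mathbb R^2\to\mathcal Y$ has no strong subgradient at $0$.*

**Proof.** Take $Y$, $M$, $P$ and $T_0$ from Example 6.4, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Define
$$\mathcal Y=\{((z_k),y)\in\ell^\infty(\mathbb R^2)\times Y:\lim\nolimits_{\mathcal U}z_k=My\},$$
ordered coordinatewise.

(a) Let $((f_k),g)$ be convex on an open interval containing $t_0$. The coordinatewise right derivatives $z_k$ of $f_k$ at $t_0$ lie between two difference quotients, so they form a bounded sequence. Their limit $z$ along $\mathcal U$ is a strong subgradient of $M\circ g$ at $t_0$. Hence
$$Mg_-'(t_0)\le z\le Mg_+'(t_0).$$
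By the Maharam property, $z=My$ for some $y\in[g_-'(t_0),g_+'(t_0)]$. Then $((z_k),y)\in\mathcal Y$ is a strong subgradient at $t_0$.

(b) Put
$$f_k=T_0+\max\{M\circ P-T_0-(1/k,1/k),\,0\},$$
with the maximum taken coordinatewise. These mappings are convex and uniformly Lipschitz. They converge uniformly to $M\circ P$, and each of them equals $T_0$ near $0$. So $F=((f_k),P)$ is a Lipschitz convex mapping into $\mathcal Y$.

A strong subgradient $((T_k),T)$ of $F$ at $0$ would satisfy $T_k=T_0$ for all $k$ and $T\in\partial^{\mathrm s}P(0)$. Since its values lie in $\mathcal Y$, it would also satisfy $M\circ T=T_0$. This contradicts Example 6.4. □
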